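# Stochastic Network Design in Bidirected Trees in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study budgeted stochastic network design in bidirected trees, where connecting vertex $s$ to vertex $t$ earns the reward $h_sh_t$. Wu, Sheldon, and Zilberstein gave a fully polynomial-time approximation scheme (FPTAS) for this problem. It runs in time $O(n^8/\epsilon^6)$ when the weights $h_v$ and the number of actions per edge are constants. We give a deterministic FPTAS that uses $\tilde O(N+n/\epsilon^{11/2})$ arithmetic operations, where $N$ is the total number of actions and $\tilde O$ hides powers of $\log(n/\epsilon)$. The weights may be arbitrary non-negative numbers, and the budget is never exceeded. If every action gives both directions of its edge the same probability, the bound improves to $\tilde O(N+n/\epsilon^{15/4})$.

## 1 Introduction

A planner who wants information, traffic, or wildlife to move through an unreliable network must decide which links to improve. In *stochastic network design*, edges are present independently at random, and a limited budget can be spent to raise their probabilities. The model contains influence maximization [1] and is used in conservation planning [2]. Trees are an important case because river networks are trees, with dams and culverts as the unreliable links.

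Wu, Sheldon, and Zilberstein introduced *rounded dynamic programming* (RDP) for trees in which all spread starts at the root [3]. They then treated bidirected trees, in which every vertex is both a source and a target [4]. Their FPTAS for this case takes time $O(n^8/\epsilon^6)$, and its analysis treats the vertex weights as constants. To our knowledge this is still the best bound for the problem. Later work addressed robust objectives [5] and Pareto frontiers [6] on rooted trees. Approximation schemes on bidirected trees are also known for choosing seeds [7] and for boosting vertices [8], which have different objectives.

We reduce the dependence on $n$ from $n^8$ to near-linear, which is optimal up to logarithmic factors. We also lower the exponent of $1/\epsilon$ and remove the assumption on the weights.

The algorithm works on a hierarchy of subtrees of polylogarithmic height. This raises two difficulties. First, a path can cross linearly many subtrees of the same height, so errors in their crossing probabilities compound. We handle this by subtracting a *baseline* from each crossing probability and approximating only the remainder. Second, a subtree now meets the rest of the tree at two vertices and is described by seven numbers. Rounding all seven and combining all pairs would cost about $\epsilon^{-14}$ per step. We instead keep about $\epsilon^{-3}$ subpolicies, each tagged with surroundings in which it is useful, and we use the tags to avoid combining most pairs.

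Several ingredients come from earlier work. The quantities $\nu,\mu,z$ and the rule of keeping the cheapest subpolicy in each cell are from [4]. The hierarchy is a simple form of top tree [9] built on heavy paths [10]; a similar decomposition gives near-linear approximations for tree sparsity [11]. The use of a grid of spacing $\sqrt\epsilon$ for error $\epsilon$ goes back to polytope approximation [12, 13], and related estimates appear in max-plus methods for optimal control [14]. Our pruning score approximates the Moreau envelope [15]. The proofs below do not rely on results from these papers.

Section 3 sets up the hierarchy, Section 4 gives the algorithm, and Section 5 proves the main theorem. Section 6 treats symmetric probabilities and numerical precision.

## 2 Problem Definition

We use the model of [4]. A bidirected tree $\mathcal T=(V,E)$ has $n\ge2$ vertices with weights $h_v\ge0$. Each edge has a finite set of actions, including a "noop" of cost zero. An action has a non-negative cost and specifies a probability for each direction of its edge. Let $N$ be the total number of actions.

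A policy $\pi$ chooses one action per edge, at total cost $c(\pi)$. The accessibility $p_{s\rightsquigarrow t|\pi}$ is the product of the probabilities on the path from $s$ to $t$, and equals $1$ if $s=t$. The expected reward is

$$z(\pi)=\sum_{s,t\in V}h_sh_t\,p_{s\rightsquigarrow t|\pi}.$$

Given a budget $b\ge0$, let $OPT$ be the maximum of $z(\pi)$ subject to $c(\pi)\le b$. Throughout, $0<\epsilon<1$. We charge unit time for arithmetic operations, comparisons, floors, logarithms and exponentials.

**Barrier Removal Problem** In a river network, the vertices are barrier-free regions, $h_v$ is the amount of habitat in region $v$, and the edges are barriers. Up to normalization, $z(\pi)$ is then the ecological index called the probability of connectivity [16].

## 3 Dynamic Programming over Clusters

We first change the shape of the tree. Root it anywhere. At each non-leaf vertex, call a child with a largest subtree *heavy* and the other children *light*, and name the edges to them in the same way.

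Replace each vertex $y$ that has $k\ge1$ light children by a path $y_0,\dots,y_{2k}$. Attach the parent to $y_0$, the $i$th light child to $y_{2i-1}$, and the heavy child to $y_{2k}$. The vertex $y_0$ gets weight $h_y$ and the others get weight $0$. The new edges have only a noop, with both probabilities $1$. Costs and rewards are unchanged, and the number of vertices at most triples. From now on $n$ denotes the new number. We call the vertices $y_{2i-1}$ *junctions*. All other vertices have degree at most two.

Next we put the numbers in a polynomial range. Let $\eta=\epsilon/(8n^3)$.

**Assumption 1.** *All weights lie in $[\eta,1]$, the largest weight is $1$, and all edge probabilities lie in $[\eta,1-\eta]$.*

This loses no generality. The problem is trivial if all weights are zero. Otherwise scale the largest weight to $1$, so that $z(\pi)\ge1$ for every $\pi$. Then move each weight and probability to the nearest allowed value. Each term of $z(\pi)$ is a product of at most $n+1$ numbers in $[0,1]$, so $z(\pi)$ changes by at most $2n^3\eta=\epsilon/4$. A $(1-\epsilon/2)$-optimal policy for the new instance therefore has original value at least
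$$(1-\epsilon/2)(OPT-\epsilon/4)-\epsilon/4\ge(1-\epsilon)OPT.$$

**The Cluster Hierarchy** A *cluster* $C$ is a subtree with two distinguished leaves $u,w$, its *terminals*, such that every other vertex of $C$ has all its edges in $C$. These other vertices form the *interior* $I_C$. Deleting the edges and interior of $C$ leaves two components, $\mathcal T_u\ni u$ and $\mathcal T_w\ni w$.

A *spine* is a maximal path of heavy and new edges (possibly a single vertex), extended by the light edge above it if there is one. Every spine ends at a leaf. We use three kinds of clusters.

- A *branch cluster* consists of the two new edges at a junction and everything hanging from its light edge. Its only child is the cluster formed by that hanging part, whose terminals are the ends of the spine starting at the junction.
- An *edge cluster* is a single edge that is not a new edge at a junction. It has no children.
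- A *series cluster* is the union of two children that are consecutive along a spine. They share one terminal, which has degree two.

Each spine is a sequence of edge and branch clusters, which we join into series clusters by a balanced binary tree. A path from the root meets $O(\log n)$ spines, because each light edge at least halves the original subtree size. So the hierarchy has $O(n)$ clusters and $D=O(\log^2n)$ distinct heights. Its root is $\mathcal T$, and clusters of equal height are edge-disjoint.

**Evaluating a Fixed Policy** A subpolicy $\pi$ for $C$ has a tuple of seven numbers. Two are the accessibilities $p_{uw},p_{wu}$ between the terminals. The others are

$$\nu_u=\sum_{t\in I_C}p_{u\rightsquigarrow t|\pi}h_t,\qquad \mu_u=\sum_{s\in I_C}h_sp_{s\rightsquigarrow u|\pi},\qquad z_C=\sum_{s,t\in I_C}h_sh_tp_{s\rightsquigarrow t|\pi},$$

and the corresponding $\nu_w,\mu_w$.

A *context* is a point $x=(x_u,x_w)\in\mathbb R^4$, where $x_u=(\ln\alpha_u,\ln\beta_u)$ and $x_w=(\ln\alpha_w,\ln\beta_w)$. Define

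$$f_C(\pi,x)=z_C+\alpha_u\nu_u+\beta_u\mu_u+\alpha_w\nu_w+\beta_w\mu_w+\alpha_u\beta_wp_{uw}+\alpha_w\beta_up_{wu}.\tag{1}$$

A full policy induces the context $\alpha_u=\sum_{s\in\mathcal T_u}h_sp_{s\rightsquigarrow u}$, $\beta_u=\sum_{t\in\mathcal T_u}p_{u\rightsquigarrow t}h_t$, and likewise at $w$. In that context, (1) is the reward of all pairs except those inside $\mathcal T_u$ or inside $\mathcal T_w$.

A context is *admissible* for $C$ if $\alpha_u,\beta_u,\alpha_w,\beta_w\in[\eta,\,n-|I_C|]$. Admissible contexts lie in $X=X_0\times X_0$, where $X_0=[\ln\eta,\ln n]^2$.

Tuples can be computed bottom-up in constant time each. Suppose a series cluster has children $C_1$, with terminals $u,v$, and $C_2$, with terminals $v,w$. Then

$$\begin{aligned}
p_{uw}&=p^{(1)}_{uv}p^{(2)}_{vw},\qquad \nu_u=\nu^{(1)}_u+p^{(1)}_{uv}\big(h_v+\nu^{(2)}_v\big),\qquad \mu_u=\mu^{(1)}_u+\big(h_v+\mu^{(2)}_v\big)p^{(1)}_{vu},\\
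z_C&=z_{C_1}+z_{C_2}+\big(h_v+\mu^{(1)}_v\big)\big(h_v+\nu^{(2)}_v\big)+\big(h_v+\mu^{(2)}_v\big)\big(h_v+\nu^{(1)}_v\big)-h_v^2,
\end{aligned}\tag{2}$$

and the other three entries are symmetric.

Write $x^0_v=(\ln h_v,\ln h_v)$. Suppose a branch cluster has junction $j$ and a child $C'$ with terminals $j,\ell$, whose tuple we mark with primes. Then $p_{uw}=p_{uj}p_{jw}$ and

$$\nu_u=p_{uj}(h_j+\nu'_j+p'_{j\ell}h_\ell),\quad \mu_u=(h_j+\mu'_j+h_\ell p'_{\ell j})p_{ju},\quad z_C=f_{C'}(\pi,(x^0_j,x^0_\ell))+h_j^2+h_\ell^2,$$

with the other entries again symmetric. At the root, $z(\pi)=f_{\mathcal T}(\pi,(x_u^0,x_w^0))+h_u^2+h_w^2$.

In a series cluster, the context that $C_1$ presents to $C_2$ at $v$ is

$$M_1(\pi_1,x_u)=\Big(\ln\big(h_v+\mu^{(1)}_v+\alpha_up^{(1)}_{uv}\big),\ \ln\big(h_v+\nu^{(1)}_v+\beta_up^{(1)}_{vu}\big)\Big).$$

Define $M_2(\pi_2,x_w)$ symmetrically. Both maps are $1$-Lipschitz in the context for the $\ell_\infty$ norm. If $x$ is admissible for $C$, then $(x_u,M_2)$ is admissible for $C_1$ and $(M_1,x_w)$ is admissible for $C_2$, since $|I_C|=|I_{C_1}|+|I_{C_2}|+1$. Expanding (1) with (2) gives

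$$f_C(\pi_1\cup\pi_2,x)=f_{C_1}\big(\pi_1,(x_u,M_2(\pi_2,x_w))\big)+f_{C_2}\big(\pi_2,(x^0_v,x_w)\big)+h_v^2,\tag{3}$$

and the symmetric identity also holds.

## 4 Pruned Dynamic Programming

Our algorithm, *pruned dynamic programming* (PDP), computes a short list $L_C$ of subpolicies for every cluster. It uses the parameters

$$\delta=\frac{\epsilon}{6000\,D\ln n},\qquad \gamma=84\delta.$$

**Baselines** For $0<p\le1-\eta$, let $\tau$ be the power of two in $[2(1-p),4(1-p))$, and put $\operatorname{base}(p)=\max\{0,1-\tau\}$. This function takes $O(\log(1/\eta))$ values, and

$$\min\{p,1-p\}\le p-\operatorname{base}(p)\le4p(1-p).\tag{4}$$

Indeed, if $\tau<1$, then $p\ge3/4$ and $p-\operatorname{base}(p)\in[1-p,3(1-p))$. If $\tau\ge1$, then $\operatorname{base}(p)=0$ and $4(1-p)>1$.

The *own baseline* of a subpolicy is $\operatorname{base}(\pi)=(\operatorname{base}(p_{uw}),\operatorname{base}(p_{wu}))$. For a series cluster we also use the *product baseline* $\operatorname{base}(\pi_1)\operatorname{base}(\pi_2)$, multiplied separately in each direction. Both kinds satisfy, in each direction,

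$$0\le p-q\le8p(1-p),\tag{5}$$

where $q$ is the baseline and $p$ is the accessibility between the terminals. For a product, this follows from $p_1p_2-q_1q_2\le(p_1-q_1)p_2+p_1(p_2-q_2)$, from (4), and from $1-p_i\le1-p_1p_2$.

Given a baseline $q$ of either kind, define the *reduced reward* and its logarithm:

$$F_C(\pi,q,x)=f_C(\pi,x)-\alpha_u\beta_wq_{uw}-\alpha_w\beta_uq_{wu},\qquad g_{\pi,q}(x)=\ln F_C(\pi,q,x).$$

**Pruning** Fix a scale $\lambda\in\{1,\sqrt\delta\}$. Put $S=\operatorname{diag}(\lambda,\lambda,1,1)$ and $\|x\|_\lambda^2=x^\top S^{-1}x$. This norm is at least the Euclidean norm $|x|$. Every point is within $\|\cdot\|_\lambda$-distance $\sqrt\delta$ of the lattice $\sqrt\delta\,S^{1/2}\mathbb Z^4$.

A *record* $(\pi,q,\xi)$ consists of a subpolicy, a baseline for it, and a *tag* $\xi\in X$. Its *key* $y$ is a lattice point nearest to $\xi+S\nabla g_{\pi,q}(\xi)$. Its *score* is

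$$\sigma=g_{\pi,q}(\xi)+\tfrac12\|\xi-y\|_\lambda^2.$$

The procedure $\mathrm{Prune}_\lambda$ places each given record in the bucket $(q,y,\lfloor\sigma/\delta\rfloor)$ and keeps one record of least cost from each bucket.

For a list $L$ and a box $Y\subseteq X$, the procedure $\mathrm{Cover}_\lambda(L,Y)$ takes a uniform grid in $Y$ that includes the corners. It uses the coarsest such grid with spacing at most $\sqrt{\delta\lambda}$ in the first two coordinates and at most $\sqrt\delta$ in the last two. It applies $\mathrm{Prune}_\lambda$ to all records $(\pi,\operatorname{base}(\pi),\xi)$ with $\pi\in L$ and $\xi$ in the grid.

**The Algorithm** Partition $X_0$ into congruent squares with side between $\sqrt\delta/2$ and $\sqrt\delta$. PDP processes the clusters bottom-up.

For an edge cluster, it groups the actions by their own baseline $q$ and by the integers $\lfloor\ln(p_{uw}-q_{uw})/\delta\rfloor$ and $\lfloor\ln(p_{wu}-q_{wu})/\delta\rfloor$. The list holds a cheapest action from each group.

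For a branch cluster, it extends each member of the child's list by the two noops.

For a series cluster, it performs four steps.

1. Compute $H=\mathrm{Cover}_1(L_{C_1},X)$.
2. For each square $Q$, compute $H_Q=\mathrm{Cover}_{\sqrt\delta}(L_{C_2},Q\times X_0)$. Here $Q$ is the range of the context at $v$.
3. For each $(\pi_1,q_1,\xi^1)\in H$, each square $Q$ within $\ell_\infty$-distance $5\sqrt\delta$ of $M_1(\pi_1,\xi^1_u)$, and each $(\pi_2,q_2,\xi^2)\in H_Q$, form the record $(\pi_1\cup\pi_2,\ q_1q_2,\ (\xi^1_u,\xi^2_w))$.
4. Apply $\mathrm{Prune}_1$ to these records. The subpolicies of the survivors form $L_C$.

Finally, PDP returns a policy of largest reward among those in $L_{\mathcal T}$ with cost at most $b$. Each subpolicy is stored as its tuple, its cost, and pointers to its parts. Tuples and costs are never rounded.

## 5 Theoretical Analysis

**Theorem 1.** *For every bidirected tree with rewards $h_sh_t$ and arbitrary weights $h_v\ge0$, PDP returns a policy of cost at most $b$ and value at least $(1-\epsilon)OPT$. It is deterministic and runs in time $\tilde O(N+n/\epsilon^{11/2})$.*

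With a constant number of actions per edge, this bound is asymptotically smaller than $n^8/\epsilon^6$ whenever $n/\epsilon\to\infty$. Theorem 1 follows from Theorems 2 and 3 below and the reduction to Assumption 1.

**Approximation Guarantee** We begin with the smoothness of the reduced reward.

**Lemma 1.** *Each $g=g_{\pi,q}$ satisfies $\nabla g\in[0,1]^4$ and $0\preceq\nabla^2g\preceq2I$ everywhere. On $X$ it satisfies $3\ln\eta\le g\le\ln(7n^2)$.*

*Proof.* By (1) and (5), $F_C$ is a non-negative combination of seven functions $e^{a\cdot x}$, where each $a\in\{0,1\}^4$ has at most two ones. Choose $a$ at random with probability proportional to its term. Then $\nabla g$ is the mean of $a$ and $\nabla^2g$ is its covariance matrix. The derivative bounds follow because $|a|^2\le2$.

On $X$, each term is at most $n^2$. If $C$ has an interior vertex, then $F_C\ge z_C\ge\eta^2$. If $C$ is an edge, then (4) gives $F_C\ge\eta^3$. □

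The next lemma shows that two records in one bucket are interchangeable near their tags, with an error quadratic in the distance.

**Lemma 2.** *If $(\pi,q,\xi)$ and $(\pi',q,\xi')$ share a bucket of $\mathrm{Prune}_\lambda$, then for every $x$,*

$$g_{\pi',q}(x)-g_{\pi,q}(x)\ \ge\ \tfrac14\|x-\xi'\|_\lambda^2-2\|x-\xi\|_\lambda^2-\tfrac52\delta.$$

*Proof.* Let $y$ be the common key and $\sigma,\sigma'$ the scores. Define $\phi(x)=g_{\pi,q}(x)+\frac12\|x-y\|_\lambda^2$, and define $\phi'$ from $\pi'$ in the same way.

Use the coordinates $S^{-1/2}x$, in which $\|\cdot\|_\lambda$ is Euclidean. By Lemma 1 and $S\preceq I$, the Hessians of $\phi$ and $\phi'$ lie between $I$ and $3I$. The gradient of $\phi$ at $\xi$ has length $\|\xi+S\nabla g_{\pi,q}(\xi)-y\|_\lambda\le\sqrt\delta$. The same bound holds for $\phi'$ at $\xi'$. With $r=\|x-\xi\|_\lambda$ and $r'=\|x-\xi'\|_\lambda$, Taylor's theorem gives

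$$\phi(x)\le\sigma+\sqrt\delta\,r+\tfrac32r^2\le\sigma+\tfrac\delta2+2r^2,\qquad \phi'(x)\ge\sigma'-\sqrt\delta\,r'+\tfrac12r'^2\ge\sigma'-\delta+\tfrac14r'^2.$$

Subtract, using $\phi'-\phi=g_{\pi',q}-g_{\pi,q}$ and $\sigma'>\sigma-\delta$. □

The positive term in Lemma 2 lets us find a replacement whose tag is close to the actual context.

**Lemma 3.** *Let $\pi\in L$, $q=\operatorname{base}(\pi)$ and $x\in Y$. Then $\mathrm{Cover}_\lambda(L,Y)$ contains a record $(\pi',q,\xi')$ with*

$$c(\pi')\le c(\pi),\qquad g_{\pi',q}(x)\ge g_{\pi,q}(x)-\tfrac92\delta,\qquad \|x-\xi'\|_\lambda^2\le18\delta.$$

*Proof.* Among the members of $L$ with own baseline $q$ and cost at most $c(\pi)$, let $\pi^\circ$ have the largest reduced reward at $x$. Choose a grid point $\xi$ with $\|x-\xi\|_\lambda^2\le\delta$. Let $(\pi',q,\xi')$ be the survivor of the bucket of $(\pi^\circ,q,\xi)$.

Then $c(\pi')\le c(\pi^\circ)\le c(\pi)$, so $\pi'$ was eligible when $\pi^\circ$ was chosen. With Lemma 2 this gives

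$$0\ \ge\ g_{\pi',q}(x)-g_{\pi^\circ,q}(x)\ \ge\ \tfrac14\|x-\xi'\|_\lambda^2-\tfrac92\delta.$$

The remaining two claims follow, since $g_{\pi^\circ,q}(x)\ge g_{\pi,q}(x)$. □

Call a subpolicy for $C$ *composed* if its restriction to each child of $C$ is in that child's list. In particular, every action of an edge cluster is composed. Define the *damped reward* $f_C^\gamma$ by modifying (1) as follows. Multiply the first five terms by $1-\gamma$. Multiply the last two by $1-8\gamma(1-p_{uw})$ and $1-8\gamma(1-p_{wu})$, respectively.

**Lemma 4.** *If $\pi$ is composed and $x$ is admissible for $C$, then some $\pi'\in L_C$ has $c(\pi')\le c(\pi)$ and $f_C(\pi',x)\ge f_C^\gamma(\pi,x)$.*

*Proof.* For a branch cluster take $\pi'=\pi$. In the other cases it suffices to find a baseline $q$ for $\pi$ and a member $\pi'\in L_C$ with $c(\pi')\le c(\pi)$ and

$$F_C(\pi',q,x)\ge e^{-\gamma}F_C(\pi,q,x).\tag{6}$$

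Indeed, adding back the baseline terms then gives $f_C(\pi',x)\ge f_C(\pi,x)-\gamma F_C(\pi,q,x)$. By (5), this is at least $f_C^\gamma(\pi,x)$.

For an edge cluster, the action kept from the group of $\pi$ satisfies (6), even with $e^{-\delta}$ in place of $e^{-\gamma}$.

Now let $C$ be a series cluster and $\pi=\pi_1\cup\pi_2$. Put $q_i=\operatorname{base}(\pi_i)$ and $q=q_1q_2$. For any subpolicies $\rho_1,\rho_2$ with own baselines $q_1,q_2$, identity (3) gives

$$F_C(\rho_1\cup\rho_2,q,x)=F_{C_1}\big(\rho_1,q_1,(x_u,M_2(\rho_2,x_w))\big)+R.\tag{7}$$

Writing $M_2(\rho_2,x_w)=(\ln\alpha_v,\ln\beta_v)$, the remainder is

$$R=f_{C_2}(\rho_2,(x_v^0,x_w))+h_v^2+\alpha_uq_{1,uv}(\beta_v-\beta_wq_{2,vw})+\beta_uq_{1,vu}(\alpha_v-\alpha_wq_{2,wv}).$$

It does not depend on $\rho_1$. It is non-negative because $\beta_v\ge\beta_wp^{(2)}_{vw}\ge\beta_wq_{2,vw}$, and likewise $\alpha_v\ge\alpha_wq_{2,wv}$. So a replacement of $\rho_1$ that keeps its baseline and retains a fraction $\kappa\le1$ of $F_{C_1}$ also retains a fraction $\kappa$ of $F_C$. The symmetric statement holds for $\rho_2$.

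First apply Lemma 3 to $\pi_1$ at the context $(x_u,M_2(\pi_2,x_w))$. We obtain $(\pi_1',q_1,\xi^1)\in H$ with $|x_u-\xi^1_u|^2\le18\delta$.

Next let $Q$ be a square containing $M_1(\pi_1',x_u)$. Apply Lemma 3 to $\pi_2$ at the context $(M_1(\pi_1',x_u),x_w)\in Q\times X_0$. We obtain $(\pi_2',q_2,\xi^2)\in H_Q$ with $|x_w-\xi^2_w|^2\le18\delta$. Neither replacement raises the cost. By (7) and its symmetric version,

$$F_C(\pi_1'\cup\pi_2',q,x)\ge e^{-9\delta}F_C(\pi,q,x).$$

Since $M_1$ is $1$-Lipschitz and $\sqrt{18}<5$, the square $Q$ is within distance $5\sqrt\delta$ of $M_1(\pi_1',\xi^1_u)$. Hence Step 3 forms a record for $\pi_1'\cup\pi_2'$ with baseline $q$ and a tag $\xi$ satisfying $|x-\xi|^2\le36\delta$.

Let $\pi'$ be the survivor of its bucket in Step 4. It costs no more, and by Lemma 2 it loses at most a further $72\delta+\frac52\delta$ in $g$. The total loss is less than $84\delta=\gamma$, which proves (6). □

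We can now replace all the subpolicies at one height. The loss is only logarithmic in $n$, however many clusters a path crosses.

**Lemma 5.** *Let $\mathcal S$ be the set of clusters of one height. Suppose that the restriction of a policy $\pi$ to each of them is composed. Then these restrictions can be replaced by members of the lists $L_C$ so that the resulting policy $\pi'$ has $c(\pi')\le c(\pi)$ and $z(\pi')\ge(1-35\gamma\ln n)\,z(\pi)$.*

*Proof.* Given a policy, a cluster $C$ and an ordered pair $(s,t)$, define a factor $\theta_C(s,t)$:

- It is $1-\gamma$ if $s$ or $t$ lies in $I_C$.
- It is $1-8\gamma(1-p^C)$ if $s$ and $t$ lie in different components outside $C$. Here $p^C$ is the accessibility between the terminals, in the direction of travel.
- It is $1$ otherwise.

These factors lie in $[0,1]$. For $\mathcal U\subseteq\mathcal S$, put

$$z^{\mathcal U}(\pi)=\sum_{s,t}h_sh_t\,p_{s\rightsquigarrow t|\pi}\prod_{C\in\mathcal U}\theta_C(s,t).$$

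Fix $C\in\mathcal U$ with terminals $u,w$. Every other $C'\in\mathcal U$ is edge-disjoint from $C$. It therefore lies in $\mathcal T_u$ or in $\mathcal T_w$, and it has no vertex of $C$ in its interior. If a path enters or leaves $C$, then $\theta_{C'}$ depends only on the part of the path on the side of $C'$. Define

$$\alpha_u=\sum_{s\in\mathcal T_u}h_s\,p_{s\rightsquigarrow u|\pi}\prod_{C'\in\mathcal U\setminus\{C\}}\theta_{C'}(s,u),$$

and define $\beta_u,\alpha_w,\beta_w$ analogously. The resulting context $x$ is admissible, since the term $s=u$ equals $h_u\ge\eta$ and every term is at most $1$. Grouping the pairs as in (1) gives

$$z^{\mathcal U}(\pi)=f_C^\gamma(\pi|_C,x)+K,\qquad z^{\mathcal U\setminus\{C\}}(\pi)=f_C(\pi|_C,x)+K.$$

Here $K$ counts the pairs inside $\mathcal T_u$ or inside $\mathcal T_w$. Neither $x$ nor $K$ depends on the actions in $C$.

By Lemma 4, we can replace $\pi|_C$ by a member of $L_C$ and remove $C$ from $\mathcal U$ without raising the cost or lowering $z^{\mathcal U}$. Starting from $\mathcal U=\mathcal S$ and treating each cluster in turn, we reach $\pi'$ with $z(\pi')\ge z^{\mathcal S}(\pi)$.

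It remains to bound $z^{\mathcal S}(\pi)$. Fix $(s,t)$ and write $p=p_{s\rightsquigarrow t|\pi}$. At most two clusters of $\mathcal S$ have $s$ or $t$ in their interior. The clusters that the path crosses are edge-disjoint, so over these clusters
$$\sum(1-p^C)\le\sum\ln(1/p^C)\le\ln(1/p).$$
Therefore
$$\prod_{C\in\mathcal S}\theta_C(s,t)\ge1-2\gamma-8\gamma\ln(1/p).$$

The function $p\ln(1/p)$ increases on $(0,n^{-2}]$, so $p\ln(1/p)\le2(p+n^{-2})\ln n$ on $(0,1]$. Summing over pairs and using $\sum_{s,t}h_sh_tn^{-2}\le1\le z(\pi)$, we get

$$z(\pi)-z^{\mathcal S}(\pi)\le(2+32\ln n)\gamma\,z(\pi)\le35\gamma\ln n\cdot z(\pi).\qquad\square$$

**Theorem 2.** *Under Assumption 1, PDP returns a policy of cost at most $b$ and value at least $(1-\epsilon/2)OPT$.*

*Proof.* Start with an optimal policy and apply Lemma 5 at each height in increasing order. Once the restriction to a cluster is placed in its list, it is not changed until the parent is processed. Thus the hypothesis of the lemma holds at every height.

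The final policy belongs to $L_{\mathcal T}$ and costs at most $b$. Its value is at least $(1-35\gamma D\ln n)OPT$, and $35\gamma D\ln n=2940\,\epsilon/6000<\epsilon/2$. PDP returns a feasible policy that is at least as good. □

**Runtime Analysis** The running time is determined by the number of buckets. Note that $1/\delta=O(\epsilon^{-1}\log^3n)$.

**Lemma 6.** *Every list $L_C$ and every set $H$ has size $\tilde O(\delta^{-3})$. Every set $H_Q$ has size $\tilde O(\delta^{-5/2})$.*

*Proof.* There are $\tilde O(1)$ baselines of either kind. By Lemma 1, a tag and its key satisfy $\|\xi-y\|_\lambda\le2+\sqrt\delta$. Scores therefore lie in an interval of length $\tilde O(1)$, and $\lfloor\sigma/\delta\rfloor$ takes $\tilde O(\delta^{-1})$ values.

For $\lambda=1$, each coordinate of $\xi+\nabla g(\xi)$ lies in an interval of length $\tilde O(1)$, and the lattice spacing is $\sqrt\delta$. This gives $\tilde O(\delta^{-2})$ keys, which bounds $H$ and the lists of series clusters. Edge lists have size $\tilde O(\delta^{-2})$ by (4), and a branch list has the size of its child's list.

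For $H_Q$, each of the first two coordinates of $\xi+S\nabla g(\xi)$ lies in an interval of length at most $\sqrt\delta+\lambda=2\sqrt\delta$. The lattice spacing in these coordinates is $\delta^{3/4}$. The number of keys is thus $\tilde O\big((\delta^{-1/4})^2(\delta^{-1/2})^2\big)=\tilde O(\delta^{-3/2})$. □

**Theorem 3.** *PDP runs in time $\tilde O(N+n/\epsilon^{11/2})$.*

*Proof.* The tuple, key and score of a record take constant time to compute. With the buckets stored in a balanced search tree, each insertion takes time $\tilde O(1)$. Preprocessing and all edge clusters together take time $\tilde O(N+n)$, and each branch cluster takes time $\tilde O(\delta^{-3})$.

For a series cluster we count records using Lemma 6.

- Step 1 pairs $\tilde O(\delta^{-3})$ subpolicies with $\tilde O(\delta^{-2})$ tags.
- Step 2 handles $\tilde O(\delta^{-1})$ squares. For each, it pairs $\tilde O(\delta^{-3})$ subpolicies with $\tilde O(\delta^{-3/2})$ tags.
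- Steps 3 and 4 handle $\tilde O(\delta^{-3})$ members of $H$. Each has $O(1)$ nearby squares and $\tilde O(\delta^{-5/2})$ partners per square.

Each count is $\tilde O(\delta^{-11/2})$, and there are $O(n)$ clusters. Following pointers recovers the output policy in time $O(n)$. □

## 6 Algorithm Implementation and Symmetric Passabilities

**Symmetric Passabilities** One setting considered in [4] has barriers that are equally passable in both directions. In that case contexts have half as many coordinates.

**Theorem 4.** *Suppose that every action, including each noop, gives both directions of its edge the same probability. Then the guarantee of Theorem 1 can be achieved in time $\tilde O(N+n/\epsilon^{15/4})$.*

*Proof.* Preprocessing preserves symmetry, so $p_{uw}=p_{wu}$, $\mu_u=\nu_u$ and $\mu_w=\nu_w$ in every tuple. The contexts in the proof of Lemma 5 have $\alpha=\beta$ at each terminal, and $M_1,M_2$ preserve this property. We may therefore run PDP on the two coordinates $(\ln\alpha_u,\ln\alpha_w)$, with $S=\operatorname{diag}(\lambda,1)$ and intervals in place of squares. The reduced reward becomes

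$$F_C=z_C+2\alpha_u\nu_u+2\alpha_w\nu_w+2\alpha_u\alpha_w(p_{uw}-q_{uw}).$$

Its exponent vectors lie in $\{0,1\}^2$, so Lemmas 1–5 hold with the same proofs.

The count in Lemma 6 now gives size $\tilde O(\delta^{-2})$ for $L_C$ and $H$. It gives size $\tilde O(\delta^{-1/4}\delta^{-1/2}\delta^{-1})=\tilde O(\delta^{-7/4})$ for $H_Q$. Step 1 takes time $\tilde O(\delta^{-3})$, Step 2 takes time $\tilde O(\delta^{-13/4})$, and Steps 3 and 4 take time $\tilde O(\delta^{-15/4})$. □

**Numerical Precision** For rational input, all tuples and costs are rationals of polynomial length. Logarithms and exponentials serve only to place grids and to select buckets and squares. Computing the quantities used for these choices to additive accuracy $\delta$ changes only the absolute constants in Lemmas 2–4, the search radius in Step 3, and the constants in $\delta$ and $\gamma$. PDP is therefore also an FPTAS in the bit model. The near-linear bounds count operations as specified in Section 2.

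## 7 Conclusion

Stochastic network design in bidirected trees with product rewards can be approximated within $1-\epsilon$ in $\tilde O(N+n/\epsilon^{11/2})$ operations, for arbitrary non-negative weights and without exceeding the budget. The dependence on the input size is optimal up to logarithmic factors. We do not claim that the exponents $11/2$ and $15/4$ are optimal. The hidden logarithmic factors are large, and we have not tested PDP experimentally. Whether its pruning rule can speed up the adaptive-rounding heuristic of [4] on real river networks remains open.
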